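# Wavelet Thresholding for Functional Ergodic Data: A Counterexample and a Short Proof of the Corrected Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Didi, Al Harby and Bouzebda state that the wavelet hard thresholding density estimator has mean integrated squared error $O((\ln n/n)^\theta)$ on an intersection of Besov and weak Besov spaces, for stationary ergodic data whose averaged conditional densities converge. We show that this statement is false: under its hypotheses, no estimator has a guaranteed polynomial rate. Assuming a growth condition on the sizes of the resolution levels, we prove a corrected bound with one extra term, which is controlled by the mean square error of the averaged conditional densities and vanishes for independent data. The proof rests on two elementary lemmas and needs neither fourth moments nor a general thresholding theorem. When the averaged conditional densities are also uniformly bounded, the same proof gives a necessary and sufficient condition for the original rate. The upper bound extends to bounded regression functions with Gaussian errors and a known design density bounded below.

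**Keywords:** density estimation; regression estimation; ergodicity; hard thresholding; exponential supermartingale; weak Besov spaces

**MSC:** 62G07; 62G08; 62G20; 60G42

## 1. Introduction

Wavelet thresholding estimates a function without prior knowledge of its smoothness. For independent observations its theory is developed in [1,2], and the spaces on which it attains a given rate are described in [3,4]. Goh [5] constructed wavelet bases for Hilbert spaces of functions on a metric space, which makes the method available for functional data. With these bases, Chesneau, Kachour and Maillot [6] obtained, for independent data,

$$
\mathbb E\|\widehat f_n-f\|^2\le C\Big(\frac{\ln n}{n}\Big)^{\theta},\qquad f\in\mathcal B^{\theta/2}_\infty(\mathbf H)\cap\mathcal W^{2(1-\theta)}(\mathbf H),\quad 0<\theta<1. \tag{1}
$$

Related bounds for weakly dependent real observations are in [7]. The main theorem of Didi, Al Harby and Bouzebda ([8], Theorem 1) asserts (1) for stationary ergodic data, provided that the average $\bar f_n$ of the one-step conditional densities converges to $f$. No speed of convergence is required.

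**That theorem is false as stated, so it cannot be proved at full strength.** Theorem 1 below gives a process satisfying all of its hypotheses, with the Haar basis and $f\equiv1$, for which the risk is eventually at least $1/(1+\ln n)$. This agrees with two known facts: the ergodic theorem has no universal speed [9], and no density estimator is consistent for all ergodic processes [10]. The example shows that the conditional density assumptions of [8] do not restore a rate.

Our main purpose is to give a short proof of a corrected statement. Let $N_n$ be the number of thresholded coefficients. We add a condition (G) on the level sizes, which holds whenever they are strictly increasing, and prove

$$
\mathbb E\|\widehat f_n-f\|^2\le C\Big\{\Big(\frac{\ln n}{n}\Big)^{\theta}+\Big(1+\frac{N_n\ln n}{n}\Big)\,\mathbb E\|\bar f_n-f\|^2\Big\}.
$$

The factor involving $N_n$ is bounded for dyadic bases, and the last term is zero for independent data. Under (G) and a uniform bound on $\bar f_n$, we also determine exactly when (1) holds.

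The argument of [8], modelled on [6], seeks a second moment bound, a fourth moment bound through the Burkholder–Rosenthal inequality, and a deviation bound. It then invokes Theorem 3.1 of [3]. We use a single exponential estimate for the thresholded coefficients and keep the random conditional variance in it. Bessel's and Jensen's inequalities then sum the errors due to dependence. No fourth moment, exceptional event or external thresholding theorem appears.

The ingredients are classical. Lemma 1 is a variant of the usual case analysis for hard thresholding; see [2,11]. Lemma 2 uses the supermartingale behind Freedman's inequality [12], with a fixed parameter as in [13]. The weak Besov computation is standard [4]. Centering by conditional expectations is used in [8] and earlier in [14,15], and an additive dependence term in the risk of kernel estimators was found in [16]. The counterexample combines a standard renewal chain with Le Cam's two-point argument [17].

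Section 2 describes the bases and the function spaces. Sections 3 and 4 state the results for density and regression estimation. Section 5 applies them to three classes of processes, and Section 6 concludes. The proofs are gathered in Section 7.

## 2. Multiresolution Analysis

Let $\mathbf S$ be a complete separable metric space with a $\sigma$-finite Borel measure $\nu$. Let $\mathbf H\subset L^2(\nu)$ be a separable Hilbert space of real functions; the complex case is covered by Remark 2. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Fix an orthonormal basis $(e_j)$ of $\mathbf H$ and finite sets $\mathcal I_0\subset\mathcal I_1\subset\cdots$ exhausting its index set, and put $\mathcal J_k=\mathcal I_{k+1}\setminus\mathcal I_k$.

The construction of [5] starts from points $\zeta_{k,\ell},\eta_{k,\ell}\in\mathbf S$. Condition (A.1) of [8] asks that the matrices $(e_j(\zeta_{k,\ell}))_{j,\ell\in\mathcal I_k}$ and $(e_j(\eta_{k,\ell}))_{j,\ell\in\mathcal J_k}$ have nonzero orthogonal columns. The functions $\phi_\ell$ and $\psi_{k,\ell}$ are then the normalizations of

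$$
\sum_{j\in\mathcal I_0}e_j(\zeta_{0,\ell})e_j\qquad\text{and}\qquad\sum_{j\in\mathcal J_k}e_j(\eta_{k,\ell})e_j .
$$

Condition (E.1) of [8] bounds the squared norms of such normalized functions, so it is automatic under (A.1). There is also a variant of the construction with orthogonal rows.

Our upper bounds use only the following property, shared by both variants: $(\phi_\ell)_{\ell\in\mathcal I_0}$ is an orthonormal basis of $\operatorname{span}\{e_j:j\in\mathcal I_0\}$, and $(\psi_{k,\ell})_{\ell\in\mathcal J_k}$ is one of $\operatorname{span}\{e_j:j\in\mathcal J_k\}$. Thus every $f\in\mathbf H$ has the expansion

$$
f=\sum_{\ell\in\mathcal I_0}\alpha_\ell\phi_\ell+\sum_{k\ge0}\sum_{\ell\in\mathcal J_k}\beta_{k,\ell}\psi_{k,\ell},\qquad \alpha_\ell=\langle f,\phi_\ell\rangle,\quad\beta_{k,\ell}=\langle f,\psi_{k,\ell}\rangle .
$$

We abbreviate $(k,\ell)$ to $\lambda$. Assumptions taken from [8] keep their labels.

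**(E.2)** There is $C_2>0$ such that $\sum_{j\in\mathcal J_k}e_j(x)^2\le C_2|\mathcal J_k|$ for all $k$ and $x$.

An orthogonal change of basis preserves sums of squares, so (E.2) gives

$$
\sum_{\ell\in\mathcal J_k}\psi_{k,\ell}(x)^2\le C_2|\mathcal J_k|. \tag{2}
$$

**Example 1 (Haar basis).** Take $\mathbf S=[0,1]$ with Lebesgue measure and $\mathbf H=L^2[0,1]$. Dyadic intervals are closed on the left, and the last one at each level also contains $1$. Let $\mathcal I_0$ index the constant function, and let $\mathcal J_k$ index the $2^k$ Haar functions of level $k$. For both families of points, take the left endpoints of the dyadic intervals of length $2^{-k}$.

The sum $\sum_{j\in\mathcal I_k}e_j(x)e_j(y)$ equals $2^k$ if $x$ and $y$ lie in the same such interval, and $0$ otherwise. The second matrix in (A.1) is $2^{k/2}$ times the identity. Hence (A.1) and (E.1) hold, (E.2) holds with $C_2=1$, and the $\psi_{k,\ell}$ are the Haar functions themselves. We denote the one of level zero by $h=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1]}$.

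### Besov Spaces

Fix $\theta\in(0,1)$.

**Definition 1.** A function $f\in\mathbf H$ lies in the Besov space $\mathcal B_\infty^{\theta/2}(\mathbf H)$ if

$$
B(f):=\sup_{m\ge0}|\mathcal J_m|^{\theta}\sum_{k\ge m}\sum_{\ell\in\mathcal J_k}\beta_{k,\ell}^2<\infty .
$$

**Definition 2.** A function $f\in\mathbf H$ lies in the weak Besov space $\mathcal W^{2(1-\theta)}(\mathbf H)$ if

$$
W(f):=\sup_{s>0}s^{2(1-\theta)}\,\#\{\lambda:|\beta_\lambda|\ge s\}<\infty .
$$

We write $\mathcal V_\theta$ for the intersection of these two spaces.

## 3. The Density Estimation Problem

Let $X_1,X_2,\dots$ be random elements of $\mathbf S$ with a common $\nu$-density $f\in\mathbf H$, adapted to a filtration $(\mathcal F_i)_{i\ge0}$. The filtration in [8] is the natural one, but our upper bounds allow any. Consider the following assumptions.

**(F.1)** $f\le C_f$ for a known constant $C_f$.

**(C.0)** Given $\mathcal F_{i-1}$, the variable $X_i$ has a jointly measurable conditional $\nu$-density $f_i$.

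**(C.1)** For each $x$, the average $\bar f_n(x)=n^{-1}\sum_{i=1}^nf_i(x)$ tends to $f(x)$ almost surely and in $L^2$.

We measure dependence by

$$
\delta_n=\mathbb E\|\bar f_n-f\|^2=\int\mathbb E\big(\bar f_n(x)-f(x)\big)^2\,\nu(dx)\in[0,\infty].
$$

### 3.1. Density Function Estimator

Put $t_n=(\ln n/n)^{1/2}$ and $T_\tau(y)=y\,\mathbb 1_{\{|y|\ge\tau\}}$. As in [8], suppose that for all large $n$ a level $m_n$ is chosen with

$$
\frac{n}{2\ln n}\le|\mathcal J_{m_n}|\le\frac n{\ln n}. \tag{3}
$$

Let $\Lambda_n=\{(k,\ell):k\le m_n,\ \ell\in\mathcal J_k\}$ and $N_n=|\Lambda_n|$. For a constant $\kappa>0$, the estimator is

$$
\widehat f_n=\sum_{\ell\in\mathcal I_0}\widehat\alpha_\ell\phi_\ell+\sum_{\lambda\in\Lambda_n}T_{\kappa t_n}(\widehat\beta_\lambda)\psi_\lambda,\qquad
\widehat\alpha_\ell=\frac1n\sum_{i=1}^n\phi_\ell(X_i),\quad\widehat\beta_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i). \tag{4}
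$$

### 3.2. Main Results

Theorem 1 of [8] claims (1), for large $\kappa$ and $n$, whenever the data are stationary and ergodic, $f\in\mathcal V_\theta$, and (C.0), (C.1), (F.1), (E.1), (E.2) and (3) hold. Our first result refutes this claim.

**Theorem 1.** *Let $(q_n)_{n\ge1}$ be a strictly convex sequence with $q_1=1$ and $q_n\downarrow0$, for instance $q_n=1/(1+\ln n)$. In the setting of Example 1, for each $a\in\{0,1/2\}$ there is a stationary ergodic process with density $f^{(a)}=1+ah$ that satisfies (F.1), (C.0) and (C.1) for its natural filtration, with $f_i\le2$. Both densities lie in every $\mathcal V_\theta$, and the following hold.*

*(i) If $\kappa t_n\le1$, then $\mathbb E_0\|\widehat f_n-f^{(0)}\|^2\ge q_n$.*

*(ii) Every estimator $\widetilde f_n$ based on $X_1,\dots,X_n$ satisfies*

$$
\mathbb E_0\|\widetilde f_n-f^{(0)}\|^2+\mathbb E_{1/2}\|\widetilde f_n-f^{(1/2)}\|^2\ge q_n/16 .
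$$

*(iii) For both processes, $\mathbb E_a\|\widehat f_n-f^{(a)}\|^2\ge\delta_n/3-(\kappa^2\ln n+1)/n$.*

**Remark 1.** The proof in [8] fails at two points. First, a term known only to be $o(1)$ is discarded in Equations (46), (58) and (76) of that paper. Second, the choice made after its Equation (75) forces $\kappa$ to grow like $\sqrt n$. By part (ii), no change of threshold or of estimator can rescue the statement.

The corrected theorem uses a condition on the basis alone.

**(G)** There are $C_3>0$ and $A\ge1$ such that, for all large $n$,

$$
\max_{k\le m_n}|\mathcal J_k|\le C_3\frac{n}{\ln n}\qquad\text{and}\qquad N_n\le C_3n^A .
$$

This condition is not among the hypotheses listed in [8], although its first half is used in Equations (50) and (64) there. If $|\mathcal J_k|$ is strictly increasing, then $N_n\le|\mathcal J_{m_n}|^2$, and (G) follows from (3).

**Theorem 2.** *Assume (C.0), (F.1), (E.2), (G) and (3), and let $f\in\mathcal V_\theta$. Put $c=(C_2C_3)^{-1/2}$ and fix $\kappa\ge2(cC_f+A/c)$. Then, for all large $n$,*

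$$
\mathbb E\|\widehat f_n-f\|^2\le C\Big\{\Big(\frac{\ln n}n\Big)^\theta+\Big(1+\frac{N_n\ln n}{n}\Big)\delta_n\Big\}, \tag{5}
$$

*where $C$ depends only on $\theta,\kappa,C_f,C_2,C_3,|\mathcal I_0|,B(f)$ and $W(f)$.*

Stationarity, ergodicity and (C.1) are not needed here, and the conditional densities may be unbounded.

If the level sizes grow geometrically, then $N_n=O(n/\ln n)$ and (5) becomes $C\{(\ln n/n)^\theta+\delta_n\}$. In that case (1) holds once (C.1) is replaced by $\delta_n=O((\ln n/n)^\theta)$. Theorem 1(i) and (iii) show that the term $\delta_n$ can dominate and cannot in general be replaced by one of smaller order.

For bounded $\bar f_n$, the same proof identifies every case in which (1) is true. For $z\ge0$, put

$$
\Delta_n(z)=\mathbb E\Big[\sum_{\ell\in\mathcal I_0}\langle\bar f_n-f,\phi_\ell\rangle^2+\sum_{\lambda\in\Lambda_n}\big(|\langle\bar f_n-f,\psi_\lambda\rangle|-zt_n\big)_+^2\Big].
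$$

Bessel's inequality gives $\Delta_n(z)\le\delta_n$.

**Theorem 3.** *Assume (C.0), (F.1), (E.2), (G) and (3), and let $f\in\mathcal V_\theta$. Suppose that $\bar f_n\le K$ almost surely for all $n$, where $K$ is a constant. The following are equivalent.*

*(a) The bound (1) holds for large $n$, for some fixed $\kappa>0$.*

*(b) $\Delta_n(z)=O((\ln n/n)^\theta)$ for some fixed $z\ge0$.*

*(c) The bound (1) holds for large $n$, for every sufficiently large fixed $\kappa$.*

## 4. The Regression Estimation Problem

For a given measurable function $\rho$, consider the model $\rho(Y_i)=\mathbf m(X_i)+\epsilon_i$ with $\mathbf m\in\mathbf H$, under the following assumptions.

**(M.0)** The error $\epsilon_i$ is standard normal, $\mathcal F_i$-measurable, and independent of $\mathcal F_{i-1}\vee\sigma(X_i)$.

**(M.1)** $|\mathbf m|\le C_{\mathbf m}$ for a known constant $C_{\mathbf m}$.

**(M.2)** The density $f$ is known, and $f\ge c_f>0$.

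Define $\widehat{\mathbf m}_n$ by (4), multiplying the $i$-th summand of each empirical coefficient by $\rho(Y_i)/f(X_i)$.

**Theorem 4.** *Assume (C.0), (E.2), (G), (3) and (M.0)–(M.2), and let $\mathbf m\in\mathcal V_\theta$. For every sufficiently large fixed $\kappa$, there is $C$ such that, for all large $n$,*

$$
\mathbb E\|\widehat{\mathbf m}_n-\mathbf m\|^2\le C\Big\{\Big(\frac{\ln n}n\Big)^\theta+\Big(1+\frac{N_n\ln n}{n}\Big)\delta_n\Big\}.
$$

The regression estimator of [8] stops at $|\mathcal J_{m_n}|\asymp n/(\ln n)^2$. For that cutoff, our proof gives the same bound with first term $((\ln n)^2/n)^\theta$, since only the truncation bias changes.

The dependence term is again needed. Take the process of Theorem 1 with $a=0$, let $\mathbf m=h$, and let the errors be i.i.d. and independent of the design. The constant coefficient of $\mathbf m$ is $0$. Its estimate $n^{-1}\sum_i(h(X_i)+\epsilon_i)$ has second moment at least $q_n$, because the $h(X_i)$ all agree with probability at least $q_n$ (Section 7.1). So Theorem 2 of [8] is also false as stated.

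## 5. Applications

Throughout this section, assume (F.1), (E.2), (G), (3) and $f\in\mathcal V_\theta$, and take $\kappa$ large.

### 5.1. Independent Observations

Here $f_i=f$ and $\delta_n=0$. Theorem 2 gives (1), which is the density bound of [6].

### 5.2. Uniformly Ergodic Markov Chains

Let $(X_i)_{i\ge0}$ be a stationary Markov chain with transition density $p\le K$. Suppose that its $j$-step densities satisfy $\sup_y\int|p^{(j)}(y,\cdot)-f|\,d\nu\le C\varrho^j$ for some $\varrho<1$. Put $G(y)=p(y,\cdot)-f$. Then $f_i-f=G(X_{i-1})$, $\|G(y)\|\le2\sqrt K$ and $\mathbb EG(X_0)=0$. Conditioning on $X_0$ gives

$$
|\mathbb E\langle G(X_0),G(X_j)\rangle|\le4KC\varrho^j,\qquad j\ge1.
$$

Hence $\delta_n=O(1/n)$, and Theorem 3 gives (1).

### 5.3. An Ergodic Process That Is Not Mixing

Let $\chi\ne0$ in $L^2(\nu)$ satisfy $|\chi|\le f$ and $\int\chi\,d\nu=0$. Let $\gamma$ be irrational and $\Theta$ uniform on $[0,1]$. Given $\Theta$, draw the $X_i$ independently with densities $f+\chi\cos2\pi(\Theta+i\gamma)$.

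This process is a factor of the product of an irrational rotation and an i.i.d. sequence, so it is stationary and ergodic. It is not strongly mixing, since the bounded sequence $\chi(X_i)$ has covariance $\frac12\|\chi\|^4\cos2\pi j\gamma$ at lag $j\ge1$. With $\mathcal F_i=\sigma(\Theta,X_1,\dots,X_i)$, we have $\bar f_n\le2C_f$, and summing a geometric series gives $\delta_n\le\|\chi\|^2(n\sin\pi\gamma)^{-2}$. Theorem 3 again gives (1).

## 6. Concluding Remarks

Convergence of the averaged conditional densities does not by itself yield a rate of estimation. Under (G), the speed of that convergence enters the risk as the additive term in (5). The rate for independent data survives when this term is small enough, which does not require mixing. The exact criterion of Theorem 3 is proved only for bounded $\bar f_n$, and we claim no upper bound for bases that violate (G).

## 7. Proofs

A bar denotes an average over $i=1,\dots,n$. Sections 7.2–7.4 do not depend on Section 7.1.

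### 7.1. Proof of Theorem 1

*Construction.* For $j\ge1$ and $s=\pm1$, put

$$
\pi_j=q_j-q_{j+1},\qquad p_j=\frac{\pi_j-\pi_{j+1}}{\pi_1},\qquad w(s)=\frac{1+as}2 .
$$

These are three probability distributions with positive entries. Define a Markov chain $(\sigma_i,L_i)$ on $\{-1,1\}\times\{1,2,\dots\}$ as follows. From $(s,j)$ with $j\ge2$ it moves to $(s,j-1)$. From $(s,1)$ it moves to $(s',j')$ with probability $w(s')p_{j'}$.

The chain is irreducible, and the law $w(s)\pi_j$ is invariant because $\pi_{j+1}+\pi_1p_j=\pi_j$. We take its stationary version, which is therefore ergodic. Let $(U_i)$ be i.i.d. uniform on $[0,1/2)$ and independent of the chain, and set

$$
X_i=U_i+\frac{1-\sigma_i}{4},\qquad\text{so that}\qquad h(X_i)=\sigma_i .
$$

*Hypotheses.* The product of an ergodic process and an independent i.i.d. sequence is ergodic. Hence $(X_i)$ is stationary and ergodic. Its density $1+ah$ is bounded and has a finite Haar expansion, so it lies in every $\mathcal V_\theta$.

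Put $s_i=\mathbb E(\sigma_i\mid\mathcal F_{i-1})$. Since $U_i$ is independent of $\mathcal F_{i-1}\vee\sigma(\sigma_i)$, condition (C.0) holds with $f_i=1+s_ih\le2$. The ergodic theorem gives $\bar\sigma_n\to a$ almost surely. The strong law for bounded martingale differences gives $\bar\sigma_n-\bar s_n\to0$ almost surely. Therefore

$$
\sup_x|\bar f_n(x)-f^{(a)}(x)|=\|\bar f_n-f^{(a)}\|=|\bar s_n-a|\longrightarrow0
$$

almost surely and, by boundedness, in $L^2$. This proves (C.1), even uniformly in $x$.

*Part (i).* The event $\{L_1\ge n\}$ has probability $q_n$, and on it $\sigma_1=\dots=\sigma_n$. The empirical coefficient of $h$ is then $\bar\sigma_n=\pm1$, which survives the threshold. The true coefficient is $0$, so the loss on this event is at least $1$.

*Part (ii).* For both values of $a$, the event $\{\sigma_1=1,L_1\ge n\}$ has probability at least $q_n/2$ and is independent of $U=(U_1,\dots,U_n)$. On it, the sample equals $U$. The sum of the two risks is thus at least

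$$
\frac{q_n}2\,\mathbb E\Big[\|\widetilde f_n(U)-f^{(0)}\|^2+\|\widetilde f_n(U)-f^{(1/2)}\|^2\Big]\ge\frac{q_n}4\|f^{(0)}-f^{(1/2)}\|^2=\frac{q_n}{16}.
$$

*Part (iii).* Since $|T_\tau(y)-y|\le\tau$,

$$
|\bar s_n-a|\le|\bar s_n-\bar\sigma_n|+\kappa t_n+\|\widehat f_n-f^{(a)}\| .
$$

Square, take expectations, and use $\mathbb E(\bar s_n-\bar\sigma_n)^2\le1/n$, which follows from the orthogonality of martingale differences. ∎

### 7.2. Proof of Theorem 2

**Lemma 1.** *Let $\tau>0$ and $r\ge0$. If $|y-b|\le\tau/2+r$, then*

$$
|T_\tau(y)-b|\le2\min(|b|,\tau)+2r .
$$

**Proof.** If $|y|\ge\tau$, then $\tau/2\le\min(|b|,\tau)+r$, and the error is $|y-b|\le\tau/2+r$. If $|y|<\tau$, the error is $|b|$, and $|b|\le3\tau/2+r$. The bound follows in both cases. ∎

**Lemma 2.** *Let $u,A>0$. Let $Z_i$ be $\mathcal F_i$-measurable and let $\mu_i,v_i$ be $\mathcal F_{i-1}$-measurable. Suppose that, for both signs,*

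$$
\mathbb E\big(e^{\pm uZ_i}\mid\mathcal F_{i-1}\big)\le1\pm u\mu_i+u^2v_i .
$$

*Then there is a random variable $R\ge0$ such that*

$$
|\bar Z_n-\bar\mu_n|\le u\bar v_n+\frac{A\ln n}{nu}+R,\qquad\mathbb ER^2\le\frac{2n^{-A}}{(nu)^2}.
$$

**Proof.** Put $Q_\pm=\sum_{i=1}^n\{\pm u(Z_i-\mu_i)-u^2v_i\}$. Successive conditioning and $1+x\le e^x$ give $\mathbb Ee^{Q_\pm}\le1$. Take $R=(\max(Q_+,Q_-)-A\ln n)_+/(nu)$. The first inequality holds by this definition. Since $x_+^2\le e^x$, we have $(nuR)^2\le n^{-A}(e^{Q_+}+e^{Q_-})$, which gives the second. ∎

**Proof of Theorem 2.** We may assume $\delta_n<\infty$. Write $t=t_n$, $\tau=\kappa t$, $u=ct$ and $g=\bar f_n-f$.

*Step 1: one coefficient.* Let $\lambda\in\Lambda_n$. By (2) and (G), $|u\psi_\lambda|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, Lemma 2 applies with

$$
Z_i=\psi_\lambda(X_i),\qquad\mu_i=\int\psi_\lambda f_i\,d\nu,\qquad v_i=\int\psi_\lambda^2f_i\,d\nu .
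$$

Together with $N_n\le C_3n^A$, it gives

$$
\big|\widehat\beta_\lambda-\beta_\lambda-\langle g,\psi_\lambda\rangle\big|\le u\int\psi_\lambda^2\bar f_n\,d\nu+\frac{At}c+R_\lambda,\qquad\sum_{\lambda\in\Lambda_n}\mathbb ER_\lambda^2\le\frac{2C_3}{c^2n\ln n}. \tag{6}
$$

Now $\bar f_n\le C_f+|g|$ and $cC_f+A/c\le\kappa/2$. Hence

$$
|\widehat\beta_\lambda-\beta_\lambda|\le\frac\tau2+r_\lambda,\qquad r_\lambda=|\langle g,\psi_\lambda\rangle|+u\int\psi_\lambda^2|g|\,d\nu+R_\lambda . \tag{7}
$$

*Step 2: summing the remainders.* Bessel's inequality gives $\sum_\lambda\langle g,\psi_\lambda\rangle^2\le\|g\|^2$. Each $\psi_\lambda^2\,d\nu$ is a probability measure, so Jensen's inequality and (2) give

$$
\sum_{\lambda\in\Lambda_n}\Big(\int\psi_\lambda^2|g|\,d\nu\Big)^2\le\int\sum_{\lambda\in\Lambda_n}\psi_\lambda^2\,g^2\,d\nu\le C_2N_n\|g\|^2 .
$$

Consequently,

$$
\mathbb E\sum_{\lambda\in\Lambda_n}r_\lambda^2\le C\big\{(1+N_nt^2)\delta_n+n^{-1}\big\}. \tag{8}
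$$

For $\ell\in\mathcal I_0$, let $M_\ell$ be the average of the martingale differences $\phi_\ell(X_i)-\mathbb E(\phi_\ell(X_i)\mid\mathcal F_{i-1})$. They are orthogonal, and each has second moment at most $\int\phi_\ell^2f\,d\nu\le C_f$. Thus

$$
\widehat\alpha_\ell-\alpha_\ell=\langle g,\phi_\ell\rangle+M_\ell,\qquad\mathbb EM_\ell^2\le C_f/n . \tag{9}
$$

*Step 3: the risk.* Parseval's identity, (7) and Lemma 1 give

$$
\|\widehat f_n-f\|^2\le\sum_{\ell\in\mathcal I_0}(\widehat\alpha_\ell-\alpha_\ell)^2+8\sum_{\lambda\in\Lambda_n}r_\lambda^2+8\sum_\lambda\min(\beta_\lambda^2,\tau^2)+\sum_{\lambda\notin\Lambda_n}\beta_\lambda^2 . \tag{10}
$$

By (9) and Bessel's inequality, the first sum has expectation at most $2\delta_n+2|\mathcal I_0|C_f/n$. The second is controlled by (8). By Definition 2, the third satisfies

$$
\sum_\lambda\min(\beta_\lambda^2,\tau^2)=\int_0^\tau2s\,\#\{\lambda:|\beta_\lambda|\ge s\}\,ds\le\frac{W(f)}\theta\,\tau^{2\theta}.
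$$

By Definition 1 and (3), the fourth is at most $B(f)|\mathcal J_{m_n}|^{-\theta}\le2^\theta B(f)t^{2\theta}$. Since $n^{-1}\le t^{2\theta}$ for $n\ge3$, this proves (5). ∎

**Remark 2.** For complex bases, conjugate the basis functions in the empirical coefficients. Apply Lemma 2 to the real and imaginary parts of $\psi_\lambda$ and add the two bounds. Lemma 1 holds for complex numbers, so the proof goes through with squared moduli, for $\kappa\ge2(cC_f+2A/c)$.

### 7.3. Proof of Theorem 3

Keep the notation of Section 7.2. Here $\|\bar f_n\|^2\le K$, so $\delta_n<\infty$. With $\kappa_1=cK+A/c$, inequality (6), which does not involve $\kappa$, gives

$$
\big|\widehat\beta_\lambda-\beta_\lambda-\langle g,\psi_\lambda\rangle\big|\le\kappa_1t+R_\lambda . \tag{11}
$$

Assume (b), and let $\kappa\ge2(\kappa_1+z)$. By (11), the inequality in (7) holds with the remainder

$$
r_\lambda=\big(|\langle g,\psi_\lambda\rangle|-zt\big)_++R_\lambda .
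$$

Then (6), (9) and (10) bound the risk by $C\{t^{2\theta}+\Delta_n(z)\}$. This proves (c), and (c) clearly implies (a).

Assume (a), and put $z=\kappa+\kappa_1$. From (11), (9) and $|T_\tau(y)-y|\le\tau$, we get

$$
\big(|\langle g,\psi_\lambda\rangle|-zt\big)_+\le|T_\tau(\widehat\beta_\lambda)-\beta_\lambda|+R_\lambda,\qquad|\langle g,\phi_\ell\rangle|\le|\widehat\alpha_\ell-\alpha_\ell|+|M_\ell| .
$$

Squaring, summing and taking expectations gives $\Delta_n(z)\le2\,\mathbb E\|\widehat f_n-f\|^2+C/n$. This proves (b). ∎

### 7.4. Proof of Theorem 4

Assume $\delta_n<\infty$, and keep $t$ and $g$ as above. Put $b=C_{\mathbf m}+1$ and $u=c_ft/(b\sqrt{C_2C_3})$. For $\lambda\in\Lambda_n$, let

$$
Z_i=\frac{\rho(Y_i)\psi_\lambda(X_i)}{f(X_i)},\qquad s=\pm\frac{u\psi_\lambda(X_i)}{f(X_i)} .
$$

By (2), (G) and (M.2), $|s|\le1/b$. Hence $|s\,\mathbf m(X_i)+s^2/2|\le b|s|\le1$, and (M.0) gives

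$$
\mathbb E\big(e^{\pm uZ_i}\mid\mathcal F_{i-1},X_i\big)=e^{s\,\mathbf m(X_i)+s^2/2}\le1+s\,\mathbf m(X_i)+2b^2s^2 .
$$

Lemma 2 therefore applies with $\mu_i=\int\psi_\lambda\mathbf m f_if^{-1}\,d\nu$ and $v_i=2b^2\int\psi_\lambda^2f_if^{-2}\,d\nu$. Their averages satisfy

$$
\bar\mu_n=\langle\mathbf m,\psi_\lambda\rangle+\langle\mathbf mg/f,\psi_\lambda\rangle,\qquad\bar v_n\le\frac{2b^2}{c_f}+\frac{2b^2}{c_f^2}\int\psi_\lambda^2|g|\,d\nu .
$$

For large $\kappa$, the inequality in (7) thus holds for the regression coefficients with

$$
r_\lambda=|\langle\mathbf mg/f,\psi_\lambda\rangle|+\frac{2b^2u}{c_f^2}\int\psi_\lambda^2|g|\,d\nu+R_\lambda,\qquad\sum_{\lambda\in\Lambda_n}\mathbb ER_\lambda^2\le\frac Cn .
$$

Since $\|\mathbf mg/f\|\le(C_{\mathbf m}/c_f)\|g\|$, Step 2 of Section 7.2 again gives (8). Relation (9) holds with $\mathbf mg/f$ in place of $g$ and $(C_{\mathbf m}^2+1)/c_f$ in place of $C_f$. Step 3, applied to $\mathbf m$, completes the proof. ∎
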